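# EXTRA BRANCHES CANNOT SPLIT A ROOM: INDIVISIBLE FACTORS IN OVERCOMPLETE WORLD MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A transition-independent world model runs several latent branches under a shared action and decodes them jointly. Its identifiability theory assumes an invertible decoder and a world that already factorizes, yet the model is also applied to mazes whose walls couple the coordinates. We ask whether extra branches and a many-to-one decoder can absorb this coupling. The answer is no for noisy grid worlds and branches that are reversible under a constant action, a class containing every positive recurrent scalar diffusion. If such a model predicts three consecutive frames of Four-Rooms within total variation $\varepsilon$, then one branch, with all others frozen, reproduces its output except with probability $O(\varepsilon^{1/4})$. The bound is uniform in the number of branches, their state spaces and the decoder. It also holds for every non-product floor plan of dimension at least two, at a resolution of six or more cells per tile. Consequently, scalar branches can approximate such a tiled floor plan if and only if it is a box. We further prove identifiability without invertibility: given two actions with different biases along each free axis, every true factor is a function of a single branch in every exact ergodic model.

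## 1 INTRODUCTION

Consider an agent that slips as it walks through a building. In an empty rectangular hall, its two coordinates evolve independently given its actions. Once we add a wall with a door, whether the agent can move east depends on how far north it stands.

Transition-Independent Factorization (TIF; Anonymous, 2027) learns world models whose latent branches see only their own past and the shared action. Its identifiability theorem concerns a world with $K$ independent factors, a model with $K$ branches, and a diffeomorphism between them. The architecture needs none of these restrictions, and that work also trains it on Four-Rooms, where the walls break independence. This raises a question that the theorem does not reach: *can many independent branches share the work of simulating a coupled world?*

Sharing is sometimes possible. An unbiased walk in a corridor is a function of the sum of any number of independent walks on a cycle, and no single one of them says anything about the position. Counting parameters does not settle the question either, because the decoder is an arbitrary function on an arbitrarily large product. We show that walls nevertheless make a room behave like a prime number: if it is a quotient of a product of reversible branches, then it is a quotient of one of them.

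**Contributions.** First, we prove that every accurate reversible model of a coupled room has a branch that simulates the whole room, with an error bound independent of the size of the model. Second, we deduce an error floor that no number of scalar or small branches can cross, and determine which tiled rooms scalar branches can approximate. Third, we prove that non-commuting actions make corridors indivisible too. This gives factor-level identifiability for arbitrary measurable decoders and any number of branches.

## 2 PROBLEM FORMULATION

### 2.1 Rooms

A *room* is a finite set $R\subset\mathbb Z^d$ that is connected under unit steps. A *direction* is a signed coordinate vector $e$, and it is *open* at $x$ if $x+e\in R$. Under action $a$, the agent attempts each direction at a rate $r_a(e)>0$, and blocked attempts fail. The generator is

$$Q_au(x)=\sum_{e\text{ open at }x}r_a(e)\,\nabla_eu(x),\qquad \nabla_eu(x)=u(x+e)-u(x).\tag{2.1}$$

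One frame of the MDP has kernel $\exp(Q_a)$, and the observation reveals the cell. The chain is reversible with respect to $\pi_a(x)\propto\prod_j\big(r_a(e_j)/r_a(-e_j)\big)^{x_j}$.

A room is *tiled* if, for some $n\ge6$, it is a union of cubes $nb+\{0,\dots,n-1\}^d$ with $b\in\mathbb Z^d$. A *corridor* is a one-dimensional room, and a *box* is a product of corridors. A *corner* consists of a cell $x$ and perpendicular directions $g,e$ with

$$x-g,\ x,\ x+g,\ x+2g,\ x+3g,\ x+e\in R,\qquad x+g+e\notin R.\tag{2.2}$$

We call $R$ **coupled** in either of two cases:

1. $d\ge2$, and $R$ is tiled and is not a Cartesian product over any partition of the axes into two nonempty sets.
2. $d=2$, every cell has at least two neighbors, and $R$ has a corner.

Every tiled room is thus a product of coupled rooms and corridors of length at least six. Case 1 includes two agents in a square hall of at least $2\times2$ tiles who may not share a tile. Case 2 includes Four-Rooms with $4\times4$ chambers and one-cell doors: take $x+g$ to be a door.

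### 2.2 Overcomplete Transition-Independent Models

A *model* consists of any finite number $K$ of branches with standard Borel state spaces $\Omega_i$, and a measurable decoder

$$f:\Omega=\Omega_1\times\dots\times\Omega_K\to R.$$

Under action $a$, the branches evolve independently, following measurable Markov semigroups $(P^i_{a,t})_{t\ge0}$. Frames are read at integer times. The model is *reversible* if each semigroup is strongly continuous and self-adjoint on $L^2(\mu_{i,a})$ for some probability measure $\mu_{i,a}$.

A branch is *scalar* if it is a right-continuous strong Markov process on a subset of $\mathbb R$ that cannot pass one of its states without visiting it. Diffusions on intervals and birth–death chains are scalar. When positive recurrent, they are automatically reversible, whatever their drift and noise.

Hold an action $a$ fixed. Let $Z_t$ be the stationary latent process and $X_t$ the stationary walk in $R$. The *prediction error* is

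$$\varepsilon_a=d_{\rm TV}\Big(\operatorname{Law}\big(f(Z_0),f(Z_1),f(Z_2)\big),\ \operatorname{Law}(X_0,X_1,X_2)\Big).\tag{2.3}$$

A reversible model is *ergodic* if each branch has only constant invariant functions under each action, and the null sets of $\mu_{i,a}$ do not depend on $a$. Strictly positive transition densities ensure both properties. Suppose an ergodic model, started from an absolutely continuous law, matches all trajectory distributions, as in the TIF theorem. Then convergence to equilibrium gives $\varepsilon_a=0$ for every $a$.

## 3 INDIVISIBILITY THEORY

The idea is to advance two groups of branches separately. Advancing neither group, one of them, or both produces a square of four decoded cells. Away from the walls, accuracy forces these squares to be parallelograms. At a corner, one parallelogram lacks its fourth vertex, so the two groups cannot both move the agent there. This exclusion then spreads through the room.

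Given a map $\ell:\Omega\to[K]=\{1,\dots,K\}$, let $Z_s^\ell$ be the state that takes coordinate $\ell(Z_0)$ from $Z_s$ and all other coordinates from $Z_0$.

**Theorem 3.1 (One Branch Simulates the Room).** *Let $R$ be coupled and fix an action $a$. There is a constant $C$, depending only on $R$ and $r_a$, such that every reversible model admits a measurable map $\ell:\Omega\to[K]$ with*

$$\Pr\big[\ell(Z_s)\ne\ell(Z_0)\ \text{ or }\ f(Z_s)\ne f(Z^\ell_s)\big]\le C(1+s)\,\varepsilon_a^{1/4}\qquad\text{for all }s>0.\tag{3.1}$$

Appendix A contains the proof. We call $\ell$ the *leader*. It must be allowed to depend on the state, since a model may hold two copies of the room and a very slow switch between them.

**Corollary 3.2 (Error Floor).** *Let $R$ be coupled. There is $\varepsilon_0>0$, depending only on $R$ and $r_a$, such that $\varepsilon_a\ge\varepsilon_0$ for every reversible model in which each branch is scalar or has fewer than $|R|$ states. In particular, reversible scalar branches can approximate a tiled room arbitrarily well if and only if it is a box.*

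Appendix B contains the proof. For a product of rooms, Theorem 3.1 applies to each coupled factor. Corridors have no corners, but the actions supply a different obstruction: at a wall, stepping left and stepping right do not commute.

**Theorem 3.3 (Identifiability without Invertibility).** *Let $R=R_1\times\dots\times R_m$, where each factor is coupled or is a corridor of length at least six. Write $f=(f_1,\dots,f_m)$. Assume the following:*

1. *The model is reversible and ergodic.*
2. *Along the direction $e$ of each corridor factor, two actions have different biases $r_a(e)/r_a(-e)$.*

*If $\varepsilon_a=0$ for all actions, then for every $j$ there are a branch $i(j)$ and a map $\psi_j$ with*

$$f_j(z)=\psi_j\big(z_{i(j)}\big)\quad\text{almost everywhere.}\tag{3.2}$$

Appendix C contains the proof. A branch may hold several factors, together with irrelevant variables, and without a capacity constraint this cannot be excluded. The theorem says that no factor is ever spread over several branches. It covers the noisy $7\times7$ Empty grid, and two actions can satisfy Condition 2 for any number of factors.

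## 4 KEY CONDITIONS FOR INDIVISIBILITY

### 4.1 Effect of Action Diversity

**No bias.** Suppose that $r_a(+1)=r_a(-1)=r_a$ on the corridor $\{0,\dots,n-1\}$. Run $K$ independent walks on $\mathbb Z_{2n}$, each at rate $r_a/K$ in both directions. Let $\sigma\in\{0,\dots,2n-1\}$ be their sum, and decode $\min(\sigma,2n-1-\sigma)$. The model is exact and ergodic, and any $K-1$ branches are independent of the position.

**A common bias.** Drift alone does not suffice either. For a prime power $q$, the incidence graph of a generalized hexagon of order $(q,q)$ is bipartite and $(q+1)$-regular, with diameter 6 and girth 12 (Tits, 1959). Let one branch walk on its vertices and another on its edges, each at rate $r_a(-1)/2$ per neighbor. Decode the distance $k\in\{0,\dots,5\}$ from the vertex to the nearer end of the edge.

Geodesics of length at most five are unique. Hence each branch has exactly one move lowering $k$ when $k>0$, and exactly $q$ moves raising it when $k<5$. This is an exact ergodic model of the six-cell corridor with bias $q$, and each branch alone is independent of the position. So Condition 2 cannot be weakened to the presence of a drift.

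### 4.2 Effect of Reversibility

**Branches with memory can split every room.** Give each directed edge $(x,x+e)$ a Poisson clock of rate $r_a(e)$, whose ring moves an agent standing at $x$ to $x+e$. Let the corresponding branch store the ages of all past rings. Given the actions, these branches are independent Markov processes.

Some finite sequence of rings collapses a spanning tree to its root, and this sequence has almost surely occurred. The decoder can therefore compute the current cell by coupling from the past (Propp & Wilson, 1996), and the model is exact. In a coupled room every cell has at least two exits, so $Z_0$ and the future of one clock do not determine the next frame. Thus (3.1) fails without reversibility.

**Slight irreversibility is not enough.** Consider irreducible finite-state branches with arbitrary rates $q_i$ under action $a$. Their total entropy production is

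$$\Sigma=\sum_i\sum_{v\ne v'}\mu_i(v)q_i(v,v')\log\frac{\mu_i(v)q_i(v,v')}{\mu_i(v')q_i(v',v)}.$$

Theorem 3.1 and the error floor remain true with $\varepsilon_a+\sqrt\Sigma$ in place of $\varepsilon_a$. To see this, replace each $q_i$ by the average of $q_i$ and its time reversal, which preserves $\mu_i$ and the exit rates. By the arithmetic–geometric mean inequality, the relative entropy of the old stationary path law on $[0,s]$ with respect to the new one is at most $s\Sigma/2$. Pinsker's inequality bounds their total variation distance by $\sqrt{s\Sigma}/2$. Now apply the reversible results to the new model.

## 5 RELATED WORK

**Identifiability of Independent Dynamics.** Temporal nonlinear ICA recovers independent sources through injective mixing maps (Hyvärinen & Morioka, 2017; Hälvä et al., 2021; Schell & Oberhauser, 2021). TIF adds a shared action and assumes diffeomorphisms and a rank condition on $K$ actions. Among results that relax injectivity, Chen et al. (2024) require the latent state to be a function of a window of observations. Wu (2026) treats non-injective piecewise-affine decoders of Gaussian mixtures, with invertible pieces and equal dimensions. Our worlds form a different class, so Theorem 3.3 does not contain those results. It admits much more general competing decoders: the latent dimension is unrestricted, the decoder is only measurable, and the latent state need not be recoverable from any amount of data.

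**Decomposition of Markov Chains.** Our models are controlled factorial hidden Markov models (Ghahramani & Jordan, 1997). Bacon (1964) decomposed stochastic automata through lumpable partitions. Maler (1995) showed that every finite chain is a homomorphic image of a cascade of simple components. The components of a cascade communicate, whereas ours do not. Kupferman & Mosheiff (2015) study primality under products of deterministic automata, and Rozhkov (2015) studies chains that are sums of chains on abelian groups. Choi et al. (2024) measure the distance to product chains on a given product space, and Xiang et al. (2026) study joinings and common factors of reversible chains. We know of no earlier theorem showing that a walk in a room is indivisible within arbitrary reversible products, exactly or approximately.

**Proof Ingredients.** Step 1 of Appendix A is a quantitative form of the theorem of Burke & Rosenblatt (1958) that a Markov function of a stationary reversible chain is a strong lumping. Square arguments are classical for Cartesian products of graphs (Sabidussi, 1960; Imrich & Žerovnik, 1994). There the coordinates are bijective, whereas our decoder can fold a square, and controlling these folds is the main task. Step 4 uses the dictatorship theorem of Friedgut, Kalai & Naor (2002).

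## 6 CONCLUSION

Adding reversible branches does not help a transition-independent model absorb the coupling created by walls. An accurate model keeps each coupled room inside one branch. With differently biased actions, an exact ergodic model does the same for every corridor.

**Limitations.** We assume noisy motion and branches sampled from continuous-time processes. Deterministic MiniGrid and recurrent branches with deterministic memory, as used in the TIF experiments, lie outside the theorems. Section 4.2 shows that some restriction on memory is necessary. The constants depend on the room, and we do not claim that the exponent $1/4$ is optimal. For corridors we prove only the exact statement.

## A INDIVISIBILITY OF COUPLED ROOMS

We prove Theorem 3.1, dropping the action from the notation. Put $\mu=\bigotimes_i\mu_i$, $\Omega_x=f^{-1}(x)$ and $Ju=u\circ f$. Norms of functions on $\Omega$ are in $L^2(\mu)$, and lengths in $\mathbb Z^d$ are in $\ell_1$. Test functions $u,v$ on $R$ are bounded by one. All constants depend only on $R$ and $r$.

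For $S\subseteq[K]$, let $P^S_s$ advance only the branches in $S$, and let $P_s=P_s^{[K]}$. These operators are commuting positive contractions. The spectral theorem gives

$$I-P^S_s\le I-P^{S\cup S'}_s\le(I-P^S_s)+(I-P^{S'}_s),\qquad I-P^S_s\le\max(1,s/t)\,(I-P^S_t).\tag{A.1}$$

The argument has four steps:

- **Step 1:** Show that the decoder nearly intertwines the two dynamics at all times.
- **Step 2:** Derive constraints on the squares produced by two groups of branches.
- **Step 3:** Show that only one group moves the agent, first at a corner and then everywhere.
- **Step 4:** Pass from groups to a single leader.

**Step 1: From three frames to all times.**

Let $Q\phi=-\lambda\phi$ and $\rho=\exp(-\lambda)$. By self-adjointness,

$$\|(P_1-\rho)J\phi\|^2=\langle J\phi,P_2J\phi\rangle-2\rho\langle J\phi,P_1J\phi\rangle+\rho^2\|J\phi\|^2=O(\varepsilon).$$

Indeed, the middle expression depends only on the law of three frames, and it vanishes for the true walk.

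For $\xi\in[0,1]$ we have $|\xi^s-\rho^s|\le\max(s,1/\rho)\,|\xi-\rho|$. This follows from concavity when $s\le1$ and from the mean value theorem otherwise. Expanding $u$ in eigenfunctions gives

$$\|P_sJu-J\exp(sQ)u\|\le C(1+s)\sqrt\varepsilon.\tag{A.2}$$

**Step 2: Constraints on squares.**

Fix $S\subseteq[K]$ and $t\in(0,1]$ with $t^4\ge\varepsilon$. We write $\approx$ for equality up to $O(t)$, uniformly in $S$, $t$ and the model.

Put $U=I-P^S_t$ and $W=I-P^{S^c}_t$. Then $U+W=I-P_t+UW$, and (A.1)–(A.2) give

$$\|UWJu\|\le\|(I-P_t)^2Ju\|=O(t^2),\qquad (U+W)Ju=-tJQu+O(t^2).\tag{A.3}$$

On $\Omega_x$, for a displacement $k\ne0$, define $\alpha_k=P^S_tJ1_{x+k}$ and $\beta_k=P^{S^c}_tJ1_{x+k}$. Both are nonnegative. By (A.3), their sum is $t\,r(k)+O(t^2)$ when $k$ is an open direction, and $O(t^2)$ otherwise.

For open $e$, let $\theta_e=\alpha_e/(\alpha_e+\beta_e)\in[0,1]$, with $0/0=0$. This is the share of moves in direction $e$ caused by $S$. In $L^2(\Omega_x)$,

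$$\alpha_e=t\,r(e)\theta_e+O(t^2),\qquad\beta_e=t\,r(e)(1-\theta_e)+O(t^2).\tag{A.4}$$

For open $e,e'$, define

$$N_x(e,e')=\frac1{2\pi(x)}\int_{\Omega_x}\big[\theta_e(1-\theta_{e'})+\theta_{e'}(1-\theta_e)\big]\,d\mu,$$

and set $N_x(e,e')=0$ if either direction is blocked. The integrand is the probability that two independent Bernoulli variables differ, so $N_x$ satisfies the triangle inequality on open directions. Also,

$$2N_x(e,e')=N_x(e,e)+N_x(e',e')+\frac1{\pi(x)}\int_{\Omega_x}(\theta_e-\theta_{e'})^2\,d\mu.\tag{A.5}$$

*Commutation.* Define the symmetric form

$$c(u,v)=\sum_x\pi(x)\sum_{e,e'\text{ open}}r(e)r(e')N_x(e,e')\,\nabla_eu(x)\,\nabla_{e'}v(x).$$

We have $2\langle Ju,UWJv\rangle=\langle UJu,WJv\rangle+\langle WJu,UJv\rangle$, so (A.4) gives

$$t^{-2}\langle Ju,UWJv\rangle\approx c(u,v).\tag{A.6}$$

Choose a real polynomial $p$ with $Q=p(\exp Q)$. By (A.2), $JQu=p(P_1)Ju+O(t^2)$. The self-adjoint operator $p(P_1)$ commutes with $UW$. Hence (A.3) shows that $\langle JQu,UWJv\rangle$ and $\langle Ju,UWJQv\rangle$ differ by $O(t^4)$, and

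$$c(Qu,v)\approx c(u,Qv).\tag{A.7}$$

The form $c$ vanishes on indicators of cells at distance at least three. For three consecutive collinear cells,

$$c(1_{y-g},1_{y+g})=\pi(y)r(g)r(-g)N_y(g,-g).$$

Apply (A.7) to $1_{y-g}$ and $1_{y+2g}$, and use $\pi(y)r(g)=\pi(y+g)r(-g)$. This gives

$$N_y(g,-g)\approx N_{y+g}(g,-g)\qquad\text{if }y-g,\dots,y+2g\in R.\tag{A.8}$$

*Squares.* For $j,k\in\{0,1\}$, let $Y_{jk}$ be the cell decoded when $S$ is read at time $jt$ and $S^c$ at time $kt$. List the square in cyclic order as $(Y_{00},Y_{10},Y_{11},Y_{01})$. Reversibility makes its law invariant under flipping either index. Let $\nu$ be $t^{-2}$ times this law, averaged over the exchange of $Y_{10}$ and $Y_{01}$. Then $\nu$ is invariant under all symmetries of the square.

Given $Z_0$, the cells $Y_{10}$ and $Y_{01}$ are independent. Thus

$$\sum_w\nu(x,x+e,w,x+e')\approx\pi(x)r(e)r(e')N_x(e,e').\tag{A.9}$$

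By the same independence and Cauchy–Schwarz, a side longer than one is adjacent to a nonzero side only on a set of $\nu$-mass $O(t)$. Outside this set, a square with one side of length one has all its sides of length at most one. We use this repeatedly.

Suppose $y,y+g,y+2g\in R$. The only cell within distance one of both $y$ and $y+2g$ is $y+g$. So (A.9) at $y+g$, together with detailed balance, gives

$$\nu(y,y+g,y+2g,y+g)\approx\pi(y)r(g)^2N_{y+g}(g,-g).$$

Comparing with (A.9) at $y$, we obtain

$$N_y(g,g)\approx N_{y+g}(g,-g)+\Delta(y,g),\qquad\Delta(y,g):=\frac{\sum_{w\ne y+2g}\nu(y,y+g,w,y+g)}{\pi(y)r(g)^2}\ge0.\tag{A.10}$$

Call $(y,g)$ *straight* if $\Delta(y,g)\approx0$. It means that when each group alone moves the agent by $g$, the two together move it by $2g$.

**Lemma A.1 (Five Cells).** *If $y-2g,\dots,y+2g\in R$, then $(y,g)$ and $(y,-g)$ are straight, and $\int_{\Omega_y}(\theta_g-\theta_{-g})^2\,d\mu\approx0$.*

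*Proof.* Substitute (A.10), for $g$ and for $-g$, into (A.5), and use (A.8). The result is

$$\Delta(y,g)+\Delta(y,-g)+\frac1{\pi(y)}\int_{\Omega_y}(\theta_g-\theta_{-g})^2\,d\mu\approx0.$$

All three terms are nonnegative. □

**Lemma A.2 (Transport).** *Let $y=x+g$, and suppose $(x,g)$ and $(y,-g)$ are straight. If $e,e'$ are open at both cells and $F$ is a fixed Lipschitz function on $[0,1]^2$, then*

$$\frac1{\pi(x)}\int_{\Omega_x}F(\theta_e,\theta_{e'})\,d\mu\approx\frac1{\pi(y)}\int_{\Omega_y}F(\theta_e,\theta_{e'})\,d\mu.$$

*Proof.* Consider a square $(x,y,y+k',x+k)$ whose sides have length at most one. If $k\ne g$ and $k'\ne-g$, then $|g+k'-k|\le1$ forces $k=k'$. In the other two cases, straightness forces $k=k'$ outside $\nu$-mass $O(t)$. So the probability of a square with side $(x,y)$ that is not a parallelogram is $O(t^3)$.

Condition on the latent states $z\in\Omega_x$ and $z'\in\Omega_y$ behind $Y_{00}$ and $Y_{10}$. The conditional probabilities of $Y_{01}=x+e$ and of $Y_{11}=y+e$ are $\beta_e(z)$ and $\beta_e(z')$. Hence

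$$\int_{\Omega_x\times\Omega_y}|\beta_e(z)-\beta_e(z')|\,\mu(dz)P^S_t(z,dz')=O(t^3).$$

The marginal densities of this measure are $\alpha_g$ and $\alpha_{-g}$, which have norm $O(t)$. The errors in (A.4) therefore also contribute $O(t^3)$. The same holds with the two groups exchanged.

It follows that $\int|\theta_e(z)-\theta_e(z')|\,d\Lambda\approx0$, and likewise for $e'$, where

$$\Lambda(dz,dz')=\frac{\mu(dz)\,(P^S_t+P^{S^c}_t)(z,dz')}{t\,\pi(x)r(g)}\quad\text{on }\Omega_x\times\Omega_y.$$

By (A.4) and detailed balance, the marginals of $\Lambda$ are within $O(t)$ in total variation of $\mu|_{\Omega_x}/\pi(x)$ and $\mu|_{\Omega_y}/\pi(y)$. The claim follows. □

**Step 3: From a corner to the whole room.**

For a set $\mathcal I$ of axes, call $x$ *$\mathcal I$-pure* if $N_x(e,e')\approx0$ for all open directions along those axes. We show that every cell is pure for the set of all axes. The number of deductions depends only on $R$, so the errors remain $O(t)$.

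*Propagation.* Let $y=x+g$, and let $e\ne-g$ be open at $y$. Outside $\nu$-mass $O(t)$, a square $(y,x,w,y+e)$ has $w\in\{y,x+e\}$. Reading it from the vertex $x$ and using (A.9) gives

$$N_y(-g,e)\le C\big(N_x(g,g)+N_x(g,e)\big)+O(t).\tag{A.11}$$

By the triangle inequality, $\mathcal I$-purity therefore passes from $x$ to a neighbor $y$ along $\mathcal I$, provided $y$ has a second open direction along $\mathcal I$.

*A corner is pure in its plane.* Take a corner (2.2) in a coupled room. By Lemma A.1, $(x+g,-g)$ is straight, so

$$\nu(x+g,x,x+e,x)\approx0.$$

Since $x+g+e\notin R$, the only cell within distance one of both $x+g$ and $x+e$ is $x$. Thus (A.9) gives $N_x(g,e)\approx0$. Then (A.5), (A.10) and (A.8) give, in turn,

$$N_x(g,g)\approx0,\qquad N_{x+g}(g,-g)\approx0,\qquad N_x(g,-g)\approx0.$$

So $N_x\approx0$ on all pairs from $\{g,-g,e\}$.

Suppose $-e$ is also open at $x$. The cell $x+e$ has an open direction $e'\in\{e,-g\}$, because it has two neighbors in this plane and $g$ is blocked. By (A.11), $N_{x+e}(-e,e')\approx0$, and hence $N_{x+e}(-e,-e)\approx0$. Now (A.10) gives $N_x(e,-e)\approx0$. So $x$ is pure in its plane. Propagation finishes Case 2 of the definition of a coupled room.

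*Tiled rooms.* Link two axes if, for some directions $g,e$ along them, tiles $b$, $b+g$ and $b+e$ are present while $b+g+e$ is absent.

The graph of links is connected. Otherwise the axes split into two sets with no link between them. Consecutive steps from different sets could then be exchanged in every path of tiles. Any path could be rearranged to perform all steps from one set first, which would make $R$ a product.

Call $nb+(2,\dots,2)$ the center of tile $b$. On the segment between adjacent centers, all directions are open, and every cell is the middle of five collinear cells along the segment. By Lemmas A.1 and A.2, $N_x(e,e')$ agrees up to $O(t)$ at all centers.

A link provides a corner: take the cell of tile $b$ that is extreme in directions $g$ and $e$, with its other coordinates central. Purity in that plane propagates to the center of $b$, and hence holds at every center. Since the links are connected, the triangle inequality makes the centers pure for all axes. Propagation then reaches every cell.

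*Consequence.* In both cases $c\approx0$, so (A.6) gives $\langle Ju,UWJu\rangle=O(t^3)$. Put $\delta=\varepsilon^{1/4}$. Take $t=\delta$, or let $t\to0$ if $\varepsilon=0$. By (A.1), for all disjoint $S,S'$ and $s,s'\in\{1,2\}$,

$$\langle Ju,(I-P^S_s)(I-P^{S'}_{s'})Ju\rangle=O(\delta).\tag{A.12}$$

Four times the left side equals the mean square of

$$u(Y_{00})-u(Y_{10})-u(Y_{01})+u(Y_{11}),\tag{A.13}$$

where the square is now formed by running $S$ for time $s$ and $S'$ for time $s'$.

**Step 4: From groups to a leader.**

We use the theorem of Friedgut, Kalai & Naor (2002). There is an absolute constant $C$ with the following property. If $F:\{0,1\}^K\to\{0,1\}$ has Fourier weight $\sum_{|H|\ge2}\hat F(H)^2\le\eta$ under the uniform measure, then $F$ differs on at most a $C\eta$ fraction of inputs from a Boolean function of at most one coordinate.

The theorem extends to $R$-valued functions whose indicators all have weight at most $\eta$, with a constant depending on $|R|$. Indeed, the sum of the approximating indicators depends on at most $|R|$ coordinates. For small $\eta$ it must therefore equal one everywhere. The approximating indicators then have disjoint supports, so the nonconstant ones use the same coordinate.

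*One branch decides each transition.* For $s\in\{1,2\}$, let $h_s(T)$ be the cell decoded when the branches in $T$ are read at time $s$ and the rest at time zero. Exchanging $Z_{0,i}$ and $Z_{s,i}$ for $i\in T$ preserves their law. It replaces $h_s$ by its translate $h_s(\,\cdot\,\triangle T)$.

Let $F=1_x\circ h_s$. Averaging the square of (A.13), with $u=1_x$ and $s'=s$, over all translates gives $16\sum_H\hat F(H)^2$. The sum runs over the sets $H$ meeting both $S$ and $S'$ in an odd number of points. Assign each index independently and uniformly to $S$, to $S'$, or to neither. A set of size $k\ge2$ is then counted with probability

$$\tfrac14\big(1-2\cdot3^{-k}+(-3)^{-k}\big)\ge\tfrac29.$$

By (A.12), the expected Fourier weight of $F$ above level one is $O(\delta)$.

Let $b_i(T)$ be the fraction of sets $T'$ with $h_s(T')\ne h_s(T)$, among those that agree with $T$ at $i$. Let $i_s$ be the least index minimizing the average of $b_i$. The cited theorem shows that this minimum has expectation $O(\delta)$.

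The index $i_s$ is unchanged by translation, so $\mathbb E[b_i(T);\,i_s=i]$ does not depend on $T$. If $T$ and $T''$ agree at $i$ and $h_s(T)\ne h_s(T'')$, then $b_i(T)+b_i(T'')\ge1$. Hence, for every $S$,

$$\Pr\big[h_s(S)\ne h_s(S\cap\{i_s\})\big]=O(\delta).\tag{A.14}$$

*The initial state determines that branch.* Define

$$w^s_i(z)=\Pr\big[i_s=i,\ h_s(\{i\})\ne h_s(\emptyset)\mid Z_0=z\big],\qquad p^s_S(z)=\Pr\big[h_s(S)\ne h_s(\emptyset)\mid Z_0=z\big].$$

By (A.14), $p^s_S$ and $\sum_{i\in S}w^s_i$ are within $O(\delta)$ in $L^1$. Both lie in $[0,1]$.

If $Y_{10}\ne Y_{00}\ne Y_{01}$, then (A.13) is at least one for $u=1_{Y_{00}}$. So (A.12) gives $\int p^s_S\,p^1_{S^c}\,d\mu=O(\delta)$. Averaging over uniform $S$,

$$\int\sum_{i\ne j}w^s_i\,w^1_j\,d\mu=O(\delta).$$

Let $\ell(z)$ be the least index maximizing $w^1_j(z)$. For $i\ne\ell$ we have $\sum_{j\ne i}w^1_j\ge\frac12\sum_jw^1_j$. By (A.2), $p^1_{[K]}$ is within $O(\delta)$ in $L^1$ of a function bounded below by

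$$c_0=\min_x\big(1-\exp(Q)(x,x)\big)>0.$$

The same is then true of $\sum_jw^1_j$. Therefore

$$\int\sum_{i\ne\ell}w^s_i\,d\mu=O(\delta),\qquad s=1,2.\tag{A.15}$$

*The leader persists.* By (A.14) and (A.15), outside probability $O(\delta)$, the event $f(Z_s)\ne f(Z_0)$ implies $i_s=\ell(Z_0)$. Time reversal preserves $i_s$, so it also implies $i_s=\ell(Z_s)$. Thus

$$\Pr\big[f(Z_s)\ne f(Z_0),\ \ell(Z_s)\ne\ell(Z_0)\big]=O(\delta),\qquad s=1,2.\tag{A.16}$$

Let $E$ be the event that $f(Z_1)=f(Z_0)$ and $\ell(Z_1)\ne\ell(Z_0)$. The Markov property and (A.2) give

$$c_0\Pr[E]\le\Pr\big[E,\ f(Z_2)\ne f(Z_1)\big]+O(\delta).$$

On the event on the right, $Z_2$ differs in both $f$ and $\ell$ from at least one of $Z_0$ and $Z_1$. So (A.16) gives $\Pr[E]=O(\delta)$. Altogether,

$$\sum_i\langle1_{\ell=i},(I-P_1)1_{\ell=i}\rangle=\Pr[\ell(Z_1)\ne\ell(Z_0)]=O(\delta).\tag{A.17}$$

*The other branches can be frozen.* Let $F_{i,x}$ be the indicator of $\{\ell=i,\ f=x\}$, and put

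$$D_i(S,s)=\sum_x\langle F_{i,x},(I-P^S_s)F_{i,x}\rangle.$$

This is the probability that the leader is $i$ and that running $S$ for time $s$ changes the pair $(\ell,f)$.

Running $S$ for one frame changes $\ell$ with probability $O(\delta)$, by (A.1) and (A.17). It changes $f$ while $\ell\notin S$ with probability $O(\delta)$, by (A.14) and (A.15). Hence $\sum_{i\notin S}D_i(S,1)=O(\delta)$.

Average over uniform $S$. Given $i\notin S$, the set $S$ and its complement in $[K]\setminus\{i\}$ have the same law. So (A.1) yields

$$\sum_iD_i\big([K]\setminus\{i\},s\big)\le C(1+s)\delta\qquad\text{for all }s>0.$$

Now reverse time. Except with this probability, $f(Z_s)$ is unchanged when all coordinates other than $\ell(Z_s)$ are reset to their values at time zero. By (A.1) and (A.17), $\ell(Z_s)=\ell(Z_0)$ except with probability $C(1+s)\delta$. Together these prove (3.1). □

## B THE ERROR FLOOR

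We prove Corollary 3.2. Assume that $\varepsilon$ is small. A corner cell $x$ has three pairwise nonadjacent neighbors $y_1,y_2,y_3$. Let $\tau_1,\tau_2$ be independent exponential times with mean $\eta\le1$. We consider two lists of observation times: $(0,1,\dots,|R|-1)$ and $(\tau_1,\tau_1+\tau_2)$.

For either list, apply (A.2) repeatedly, starting from the last time. The conditional law of the decoded cells given $Z_0$ is then within expected total variation $O(\sqrt\varepsilon)$ of the law of the true walk started at $f(Z_0)$. By Theorem 3.1, freezing all branches other than the leader costs a further $O(\varepsilon^{1/4})$.

Since $\mu(\Omega_x)\ge\pi(x)-\varepsilon$, some $z\in\Omega_x$ satisfies these bounds for both lists. Let $V$ be branch $\ell(z)$, started at $v=z_{\ell(z)}$. Let $\gamma$ be the decoder with all other coordinates fixed at $z$. At both lists of times, the law of $\gamma(V)$ is within $C\varepsilon^{1/4}$ of that of the true walk from $x$.

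**Small branch.** If $V$ has fewer than $|R|$ states, then $\gamma(V)$ misses a cell. All entries of $\exp Q$ are positive, so the true walk visits every cell at the first list of times with a fixed positive probability. This bounds $\varepsilon$ from below.

**Scalar branch.** For the true walk from $x$ and $j\ne k$,

$$\Pr[X_{\tau_1}=y_k]\ge c_1\eta,\qquad\Pr[X_{\tau_1}=y_j,\ X_{\tau_1+\tau_2}=y_k]\le C\eta^3.\tag{B.1}$$

Let $G(v',\cdot)$ be the law of $V_{\tau_1}$ started at $v'$. If $\varepsilon$ is small relative to $\eta$, each set $\gamma^{-1}(y_k)$ has $G(v,\cdot)$-mass at least $c_1\eta/2$. Two of the three sets have at least half their mass on the same side of $v$, say the right.

Order these two by the medians of their parts to the right of $v$. Keep the lower half of the first part and the upper half of the second. This gives sets $B\subset\gamma^{-1}(y_j)$ and $B'\subset\gamma^{-1}(y_k)$, each of mass at least $c_1\eta/8$, with $B$ lying between $v$ and $B'$.

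A path from $v$ to $B'$ visits every $v'\in B$. The strong Markov property and the memorylessness of $\tau_1$ give $G(v',B')\ge G(v,B')$. Comparing with (B.1),

$$(c_1\eta/8)^2\le\Pr[V_{\tau_1}\in B,\ V_{\tau_1+\tau_2}\in B']\le C\eta^3+C\varepsilon^{1/4}.$$

Fixing a sufficiently small $\eta$ bounds $\varepsilon$ from below.

Finally, a tiled room that is not a box has a coupled factor, and projecting the decoder onto that factor does not increase the error. A box is modeled exactly by its own coordinates, which are birth–death chains. □

## C IDENTIFIABILITY WITHOUT INVERTIBILITY

We prove Theorem 3.3. Each $f_j$ gives an exact model of $R_j$, so we treat one factor at a time. By (A.1) and ergodicity, a function invariant under $P^S_s$ for all $s$ does not depend on the coordinates in $S$.

For a coupled factor, Theorem 3.1 makes $\ell$ invariant, hence almost everywhere equal to a constant $i$. It also makes the indicators of the decoded cells invariant under all the other branches. This proves (3.2).

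Now let $R=\{0,\dots,n-1\}$ with $n\ge6$, and write $\pm$ for its two directions. Fix an action and a set $S$. Step 2 of Appendix A did not use coupling, and since $\varepsilon=0$ it applies for every $t\in(0,1]$.

**Step 1: Both directions have the same share.**

By (A.8), $N_x(+,-)\approx\kappa:=N_1(+,-)$ at all interior cells. Consequently,

$$c(u,v)-\kappa\langle Qu,Qv\rangle_\pi\approx\sum_{x=0}^{n-2}\pi(x)r(+)\,\zeta_x\,\nabla_+u(x)\nabla_+v(x),$$

where

$$\zeta_x=r(+)\big(N_x(+,+)-\kappa\big)+r(-)\big(N_{x+1}(-,-)-\kappa\big).$$

This form also satisfies (A.7). Testing it on $1_1$ and $1_3$, and using detailed balance, gives $\zeta_1\approx\zeta_2$.

Lemma A.1 applies at cells 2 and 3. With (A.10), it gives $\zeta_2\approx0$ and $\zeta_1\approx r(+)\Delta(1,+)$. So $(1,+)$ is straight, as is $(2,-)$. Lemma A.2 transfers the bound $\int(\theta_+-\theta_-)^2\,d\mu\approx0$ from cell 2 to cell 1. The same argument covers cell $n-2$, and Lemma A.1 covers the cells in between.

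Let $L_S$ be the generator of $P^S$. Since $P_tJ=J\exp(tQ)$, every $Ju$ lies in the domain of the full generator, and hence in that of $L_S$. As $t\to0$, (A.4) shows that $\theta_\pm$ converges in $L^2(\Omega_x)$ to $L_SJ1_{x\pm1}/r(\pm)$. The two limits agree at interior cells, and an end cell has only one open direction. So there is a single function $\theta:\Omega\to[0,1]$ with

$$L_SJu=\theta\cdot JQu\qquad\text{for all }u.\tag{C.1}$$

**Step 2: The share is constant.**

The range of $Q$ consists of the functions with $\pi$-mean zero. Since $P_t$ commutes with $L_S$, (C.1) gives $P_t(\theta Ju)=\theta P_tJu$ for all such $u$. Define the symmetric matrix

$$H(x,y)=\frac{\mathbb E\big[(\theta(Z_0)-\theta(Z_t))^2;\ f(Z_0)=x,\ f(Z_t)=y\big]}{\pi(x)\pi(y)}.$$

For mean-zero $u$ and $v$,

$$\sum_{x,y}\pi(x)\pi(y)H(x,y)u(x)v(y)=\langle\theta^2Ju,P_tJv\rangle+\langle P_tJu,\theta^2Jv\rangle-2\langle\theta Ju,P_t(\theta Jv)\rangle=0.$$

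Hence $H(x,y)=k(x)+k(y)$ for some function $k$.

When $|x-y|\ge2$, the true transition probability is $O(t^2)$, and so is $H(x,y)$. Applying this to the three pairs among the cells $0,2,4$ gives $k=O(t^2)$ at those cells. Every other cell is at distance at least two from one of them, so $k=O(t^2)$ everywhere.

Thus $\langle\theta,(I-P_t)\theta\rangle=O(t^2)$. Letting $t\to0$ in (A.1) shows that $\theta$ is invariant. By ergodicity it is a constant, which we denote by $\theta_{a,S}$.

**Step 3: Non-commuting actions select one branch.**

Restoring the action to the notation, (C.1) now gives

$$P^S_{a,s}J=J\exp(s\,\theta_{a,S}Q_a),\qquad\sum_i\theta_{a,\{i\}}=1.$$

Choose actions $a,b$ with different biases, and choose $i$ with $\theta_{a,\{i\}}>0$. Put $S'=[K]\setminus\{i\}$. The kernels $P^{\{i\}}_{a,s}$ and $P^{S'}_{b,t}$ act on different coordinates, so they commute. They also preserve the common null sets. Since $J$ is injective, differentiating at $s=t=0$ gives

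$$\theta_{a,\{i\}}\,\theta_{b,S'}\,[Q_a,Q_b]=0.$$

Write $Q_a=r_a(+)Q_++r_a(-)Q_-$. Then

$$[Q_a,Q_b]=\big(r_a(+)r_b(-)-r_a(-)r_b(+)\big)[Q_+,Q_-].$$

The scalar factor is nonzero by Condition 2. The last commutator is nonzero too: from cell 0, stepping right and then left ends at 0, while the opposite order ends at 1.

Therefore $\theta_{b,S'}=0$. Every $Ju$ is invariant under the branches in $S'$, so the decoder depends only on $z_i$. □
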